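# FedProbe: The Round Complexity of Unknown Block-Wise Learning Rates in Convex Federated Learning with Many Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamW shares one second-moment statistic per parameter block, on the premise that each of the $B$ blocks needs its own learning rate. We determine how many communication rounds it costs not to know these rates. We study convex, arbitrarily heterogeneous clients with exact gradients and full participation. The block curvatures are unknown and lie in $[1,\Lambda]$, and the problem is normalized so that known curvatures give error $\mathcal O(1/R^2)$ after $R$ rounds.

We propose `FedProbe`, which keeps one second moment per block. With $K\ge B$ local gradient evaluations per round, it has error $\tilde{\mathcal O}(1/R^2+B/R^3)$. Conversely, for $N\ge2$ clients and blocks of polynomially large dimension, every randomized algorithm with $K$ adaptive local steps has worst-case error
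$$\Omega\Big(\min\Big\{1,\ \frac{\Lambda}{R^2},\ \frac1{R^2}+\frac{B}{R^3\log(2NKR)}\Big\}\Big),$$
even with messages of unlimited length. For $K\ge B$ this settles the minimax rate up to logarithmic factors. Adaptation is free for up to about $R$ blocks. Beyond about $\Lambda R$ blocks, no method improves on a single learning rate in the worst case.

## 1 Introduction

The parameter blocks of a Transformer can differ in curvature by orders of magnitude. Liu et al. (2025) build **FedAdamW** around this observation. Clients take local AdamW steps, and the server aggregates the mean second moment of each block. In their ablation, these $B$ scalars perform as well as all $d$ coordinates.

Their convergence theorem uses a single smoothness constant, and $B$ does not appear in it. It therefore leaves open the question behind the design:

> *Can a federated method converge as fast as if the $B$ block learning rates had been tuned in advance, with no assumption on heterogeneity?*

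One might expect local steps to settle the matter, since a client can measure curvature without communicating. Three difficulties arise.

* **Challenge 1: Unknown curvature and distance.** Both vary by block, and the tuned rate depends on how they are paired.
* **Challenge 2: Curvature that appears late.** A block can look flat until the model takes a long step in it.
* **Challenge 3: Curvature split across clients.** A client may be unable to find its own steep directions until another client has reported.

**Our contributions** concern convex clients with exact gradients and full participation.

* **An algorithm.** With $K\ge B$ local gradient evaluations, `FedProbe` reaches accuracy $\varepsilon$ in $\tilde{\mathcal O}(\varepsilon^{-1/2}+(B/\varepsilon)^{1/3})$ rounds. The curvature ratio $\Lambda$ enters only through logarithms.
* **A matching lower bound.** With high-dimensional blocks, no first-order federated algorithm beats the better of `FedProbe` and single-rate accelerated descent by more than logarithmic factors. The number of local steps enters this bound only through $\log K$.
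* **A reason for blocks beyond bandwidth.** In high dimension, unknown per-coordinate learning rates give no worst-case gain, even when only two curvature values occur. A correct partition into few blocks recovers the tuned rate up to logarithms.

## 2 Related Work

**• Round Complexity in Federated Learning.** With one smoothness constant and unrelated clients, Arjevani and Shamir (2015) proved that accelerated descent is round-optimal within a structured class of algorithms. We use the intermittent communication model of Woodworth et al. (2021), with heterogeneous clients. Gains from local steps are usually derived from client similarity, as in Patel et al. (2026). These works do not consider unknown block curvatures.

**• Learning a Preconditioner.** Block-shared second moments come from Adam-mini (Zhang et al. 2024). Kunstner et al. (2023) compete with the best diagonal condition number $\kappa_*$, losing a factor $\sqrt{2d}$ and without acceleration. Gao et al. (2024) remove that factor asymptotically. Tyurin et al. (2026) report a $\sqrt{\kappa_*}$ dependence after a warm-up, given the optimal value.

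Accelerated AdaGrad-type methods (Xie et al. 2025) have rates that scale with the sum of the curvatures times the largest squared block radius. In our normalization this product can be of order $B\Lambda$. We know of no earlier lower bound on the cost of learning a preconditioner with local steps.

**• Techniques We Build On.** Exponential potentials adapt to an unknown distance (McMahan and Orabona 2014). They need advance bounds on the gradients or pay an extra term (Cutkosky and Boahen 2017; Mhammedi and Koolen 2020). Cutkosky (2019) combined such learners with optimism to obtain acceleration. Coupling by line search appears in Nesterov et al. (2021).

Our lower bound splits a chain between two clients, following Arjevani and Shamir. It hides directions at random, as in parallel lower bounds (Nemirovski 1994; Diakonikolas and Guzmán 2019). Our convex masks play the role of the wall function of Bubeck et al. (2019). The new elements are the probing step and a chain that is long for the algorithm but short in the hidden block metric.

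## 3 FL Problem Setup

There are $N\ge2$ clients, and the objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. A known partition splits $x$ into blocks $x_1,\dots,x_B$. For curvatures $\ell_1,\dots,\ell_B$, write
$$\|x\|_D^2=\sum_b\ell_b\|x_b\|^2,\qquad \|g\|_{D^{-1}}^2=\sum_b\|g_b\|^2/\ell_b ,$$
where $\|\cdot\|$ is the Euclidean norm.

An algorithm runs for $R$ rounds and may be randomized. In each round, every client $i$ obtains $(f_i(x),\nabla f_i(x))$ at up to $K$ points, chosen adaptively anywhere in $\mathbb R^d$. All information may be shared at the end of the round. The output $\hat x$ is arbitrary. This model includes FedAvg, SCAFFOLD and FedAdamW run with exact gradients.

Throughout, $c,C,C_0,C_1$ denote positive absolute constants.

## 4 Challenges of Block-Wise Adaptivity in FL

This section is informal.

**Challenge 1: Unknown Curvature and Distance.** Tuned acceleration has error $\mathcal O(\|x^*\|_D^2/R^2)$. This is much better than a single learning rate when the solution is far away only in flat blocks. An adaptive method must therefore take long steps in some blocks and very short steps in others.

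**Challenge 2: Curvature That Appears Late.** A long step can run into a steep block. The resulting gradient may say little about the other blocks. Spending a round on each such event costs about $B$ rounds.

**Challenge 3: Curvature Split Across Clients.** Suppose the steep blocks form secret groups, and each client penalizes differences between certain consecutive groups. A step that treats two groups alike does not trigger their penalty. If the penalties alternate between clients, the groups may be discovered only one per round.

## 5 Our Algorithm: FedProbe

The server obtains each gradient of $f$ by averaging client gradients. Clients keep no state. A vector in one block is regarded as an element of $\mathbb R^d$ by padding with zeros.

**Algorithm 1 (`FedProbe`).** The input is an integer $T\ge8$. Start from $x=0$.

For each epoch $j=1,\dots,\lceil2\log_2T\rceil$, set
$$\Delta=2^{-j},\quad \theta=2\Delta/T,\quad \gamma=\theta\Delta/B,\quad G=0,\quad v_1=\dots=v_B=\theta,$$
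and repeat the following steps $T$ times.

1. **First moment.** Set $\bar g=\nabla f(x)$, $m=G+\bar g$ and $u_b=-m_b/\|m_b\|$, with $u_b=0$ if $m_b=0$.
2. **Local probes.** In one round, compute for all $b$
$$c_b=\langle\nabla f(x+t_bu_b)-\bar g,\,u_b\rangle,\qquad t_b=4\theta/\sqrt{v_b}.$$
Double every $v_b$ for which $c_b>\sqrt{v_b}/4$. Repeat until no $v_b$ changes.
3. **Direction.** Set $z_b=\min\{1,\ \gamma v_b^{-3/2}\sinh(\|m_b\|/\sqrt{v_b})\}\,u_b$.
4. **Line search.** Let $\varphi(\eta)=f((1-\eta)x+\eta z)$. Take $\eta=0$ if $\varphi'(0)\ge-\theta$. Otherwise take $\eta=1$ if $\varphi'(1)\le0$. Otherwise bisect $[0,1]$ until $\varphi'(\eta)\in[-\theta,0]$. Set $x^+=(1-\eta)x+\eta z$, $g=\nabla f(x^+)$ and $a=g-\bar g$.
5. **Moment update.** If $\langle a_b,u_b\rangle\le\sqrt{v_b}/2$ for all $b$, *accept* the iteration: set $G\leftarrow G+g$ and $v_b\leftarrow v_b+4\|a_b\|^2$. In either case set $x\leftarrow x^+$.

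The output is the final $x$.

### (Q1) How to adapt to the distance in each block?

As in Adam, the step depends on the ratio $\|m_b\|/\sqrt{v_b}$. Passing it through $\sinh$ lets a block with consistent gradients reach any required step length at logarithmic cost. The update $(1-\eta)x+\eta z$ has the form of decoupled weight decay (Xie and Li 2024), and it keeps $\|x_b\|\le1$.

### (Q2) How to use the local steps?

In Step 2, each client evaluates $B$ gradients and uploads $B$ scalars. By convexity, these probes bound the relevant part of the next gradient before it is seen. An iteration can then be rejected only if it has already decreased $f$ by more than $\theta$.

### (Q3) Where does the term $B/R^3$ come from?

Probing can raise each $v_b$ to order $\theta\ell_b$. This adds order $B\theta$ to $\sum_bv_b/\ell_b$, while the accepted iterations add only order $T\theta$. The resulting overhead is $1+B/T$.

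## 6 Theoretical Analysis

### 6.1 Convergence Analysis

**Assumption 1 (Convexity).** Each $f_i$ is convex and differentiable.

**Assumption 2 (Block Smoothness).** There are $\ell_1,\dots,\ell_B\in[1,\Lambda]$ such that, for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_D^2 .$$

**Assumption 3 (Normalization).** The function $f$ has a minimizer $x^*$ with $\|x^*\|_D\le1$.

The $\ell_b$ are unknown to the algorithm, and no relation between clients is assumed. A known radius $\rho$ reduces to Assumption 3 by passing to $f(\rho x)/\rho^2$. We write $f^*=f(x^*)$.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold and $K\ge B$. Let $\mathcal L=\log(B\Lambda T)$. Then `FedProbe` uses $\mathcal O(T\mathcal L^2)$ rounds and returns $\hat x$ with*
$$f(\hat x)-f^*\le C\mathcal L^2\Big(\frac1{T^2}+\frac B{T^3}\Big).$$

The proof is in **Appendix A**.

Restarts give a linear rate under a growth condition. Suppose $f(x)-f^*\ge\|x-x^*\|_D^2/(2\kappa)$ for a known $\kappa$. A gap of at most $\Gamma$ then gives $\rho^2=2\kappa\Gamma$ around the current point, and normalized accuracy $1/(4\kappa)$ halves the bound on the gap. Each halving takes $\tilde{\mathcal O}(\sqrt\kappa+(\kappa B)^{1/3})$ rounds.

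### 6.2 Lower Bound Analysis

**Theorem 2 (Lower bound).** *Let $N\ge2$ and $K,R,B,\Lambda\ge1$. Suppose the dimension of each block is at least a sufficiently large polynomial in $R$ and $\log(NK)$. For every randomized algorithm in the model of Section 3, there is an instance satisfying Assumptions 1–3 with*
$$\mathbb E f(\hat x)-f^*\ge c\,\min\Big\{1,\ \frac\Lambda{R^2},\ \frac1{R^2}+\frac B{R^3\log(2NKR)}\Big\}.$$
*In this instance every $f_i$ satisfies Assumption 2 with the same curvatures, all clients share the minimizer $x^*$, and the $\ell_b$ take at most two values.*

The proof is in **Appendix B**.

The point $0$ has error at most $1/2$. Accelerated descent with the single rate $1/\Lambda$ has error $\mathcal O(\Lambda/R^2)$ (Nesterov 1983). Together with Theorems 1 and 2, these facts give the minimax rate.

**Corollary 3.** *Under Assumptions 1–3, with $K\ge B$ and block dimensions as in Theorem 2, the minimax error after $R$ rounds is*
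$$\tilde\Theta\Big(\min\Big\{1,\ \frac{\min\{\Lambda,\ 1+B/R\}}{R^2}\Big\}\Big),$$
*where $\tilde\Theta$ hides powers of $\log(B\Lambda NKR)$.*

For $\Lambda\le R^2$ there are three regimes, up to logarithms.

| Number of blocks | Minimax error | Interpretation |
|---|---|---|
| $B\le R$ | $1/R^2$ | As good as tuned learning rates |
| $R\le B\le\Lambda R$ | $B/R^3$ | Adaptation costs a factor $B/R$ |
| $B\ge\Lambda R$ | $\Lambda/R^2$ | No better than one learning rate |

The hard instances remain admissible when the partition is refined. Applying Theorem 2 with about $R^3\log(2NKR)$ blocks, and splitting them into coordinates, gives the following.

**Corollary 4.** *Let each coordinate be its own block, and let $d$ be at least a sufficiently large polynomial in $R$ and $\log(NK)$. Under Assumptions 1–3, every algorithm has worst-case expected error $\Omega(\min\{1,\Lambda/R^2\})$.*

These instances have only two classes of coordinates. If the classes are disclosed, Theorem 1 with $B=K=2$ gives error $\tilde{\mathcal O}(1/R^2)$. A partition supplied by the architecture thus carries information that polynomially many local steps cannot replace.

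## 7 Conclusion

For convex clients with exact gradients, full participation and $K\ge B$, the worst-case price of unknown block learning rates is the factor $\min\{\Lambda,1+B/R\}$, up to logarithms and until the error becomes trivial. The number of learning rates that can be learned for free is about the number of rounds.

The lower bound holds for every $K$, but we have no matching upper bound for $K<B$. Tight rates with gradient noise, strong convexity or non-convex losses are not established here.

## Appendix A: Proof of Theorem 1

In one iteration, let $\delta=f(x)-f(x^+)$.

**Lemma A.1.** *Every iteration satisfies*
$$\delta\ge0,\qquad \|a\|_{D^{-1}}^2\le2\delta,\qquad \langle g,z-x^*\rangle\ge f(x^+)-f^*-\theta .$$
*If $\delta\le\theta$, the iteration is accepted.*

*Proof.* The line search ensures $\eta\varphi'(\eta)\le0$ and $(1-\eta)\varphi'(\eta)\ge-\theta$. The standard inequality for smooth convex functions gives
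$$\tfrac12\|a\|_{D^{-1}}^2\le f(x)-f(x^+)-\langle g,x-x^+\rangle=\delta+\eta\varphi'(\eta)\le\delta. \tag{1}$$
This proves the first two claims. The third follows from convexity and
$$\langle g,z-x^*\rangle=(1-\eta)\varphi'(\eta)+\langle g,x^+-x^*\rangle .$$

When Step 2 ends, $t_bc_b\le\theta$. By convexity,
$$f(x+t_bu_b)\le f(x)+t_b\langle\bar g,u_b\rangle+\theta .$$
Convexity at $x^+$ and (1) give
$$f(x+t_bu_b)\ge f(x)-\delta+t_b\langle g,u_b\rangle .$$
If $\delta\le\theta$, these imply $\langle a_b,u_b\rangle\le2\theta/t_b=\sqrt{v_b}/2$. ∎

For one block, with the index omitted, define
$$\Phi(m,v)=\min_w\Big\{\frac\gamma v\cosh\frac{\|w\|}{\sqrt v}+\|m-w\|\Big\}.$$
This function is convex in $m$ and non-increasing in $v$. As a function of $\|m\|$, it follows the $\cosh$ curve until the slope reaches $1$ and is linear afterwards. So the minimizer $w$ is a nonnegative multiple of $m$, and Step 3 sets
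$$z=-\nabla_m\Phi(m,v)=\gamma v^{-3/2}\sinh(\|w\|/\sqrt v)\,u .$$

**Lemma A.2.** *If $\langle a,u\rangle\le\sqrt v/2$ and $v'=v+4\|a\|^2$, then $\Phi(m+a,v')\le\Phi(m,v)-\langle a,z\rangle$.*

*Proof.* Put $p=w/\sqrt v$, $\alpha=a/\sqrt v$ and $\chi=-\tanh(\|p\|)\langle\alpha,u\rangle$. Then $\chi\ge-1/2$. Using $w+a$ as a candidate in $\Phi(m+a,v')$, it suffices to prove
$$\cosh\frac{\|w+a\|}{\sqrt{v'}}\le(1+4\|\alpha\|^2)(1+\chi)\cosh\|p\|. \tag{2}$$

Suppose $\|\alpha\|\le1$. The Hessian of $\cosh\|\cdot\|$ at $p+t\alpha$, for $t\in[0,1]$, is at most $e^t\cosh\|p\|\cdot I$. Since $\int_0^1(1-t)e^t\,dt<1$, Taylor's formula gives
$$\cosh\|p+\alpha\|\le(1+\chi+\|\alpha\|^2)\cosh\|p\| .$$
This implies (2), because $v'\ge v$ and $1+\chi\ge1/2$.

Suppose $\|\alpha\|>1$. Then $\|w+a\|/\sqrt{v'}\le\|p\|+1/2$. The left side of (2) is at most $e^{1/2}\cosh\|p\|$, and the right side is at least $\frac52\cosh\|p\|$. ∎

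**Lemma A.3.** *If an epoch starts with gap at most $2\Delta$ and ends with gap greater than $\Delta$, then $\Delta\le C\mathcal L^2(T^{-2}+BT^{-3})$.*

*Proof.* In such an epoch $\sum\delta<\Delta$. Fewer than $\Delta/\theta=T/2$ iterations have $\delta>\theta$, so at least $T/2$ are accepted. Since $\theta\le\Delta/4$, Lemma A.1 gives
$$\sum_{\rm accepted}\langle g,z-x^*\rangle\ge\tfrac38T\Delta. \tag{3}$$

*Second moments.* Smoothness gives $c_b\le\ell_bt_b$. Hence a probe doubles $v_b$ only if $v_b<16\theta\ell_b$. At the end of the epoch,
$$v_b\le32\theta\ell_b+4\sum\|a_b\|^2,\qquad 4\sum\|a\|_{D^{-1}}^2\le8\Delta ,$$
where the sums run over iterations. In particular $v_b\le16\Delta\Lambda$. By Cauchy–Schwarz and Assumption 3,
$$\sum_b\|x_b^*\|\sqrt{v_b}\le\sqrt{32\theta B}+\sqrt{8\Delta}. \tag{4}$$

*The potential.* In an accepted iteration, Lemma A.2 and convexity of $\Phi$ give
$$\Phi(G_b+g_b,v_b')\le\Phi(G_b+\bar g_b,v_b)-\langle a_b,z_b\rangle\le\Phi(G_b,v_b)-\langle g_b,z_b\rangle .$$
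Doubling $v_b$ cannot increase $\Phi$, and initially $\sum_b\Phi(0,\theta)=\Delta$. In terms of the final $G$ and $v$,
$$\sum_{\rm accepted}\langle g,z-x^*\rangle\le\Delta+\sum_b\big(\|x_b^*\|\|G_b\|-\Phi(G_b,v_b)\big).$$
Since $\|x_b^*\|\le1$, the $b$-th summand is at most
$$\sup_{r\ge0}\Big\{\|x_b^*\|\sqrt{v_b}\,r-\frac{\gamma e^r}{2v_b}\Big\}\le\|x_b^*\|\sqrt{v_b}\,\log_+\frac{2v_b^{3/2}}\gamma .$$
The logarithm is $\mathcal O(\mathcal L)$, because $\Delta\ge1/(2T^2)$. Combining this with (3), (4) and $T\ge8$ yields
$$T\Delta/4\le C\mathcal L\sqrt{\Delta(1+B/T)} ,$$
which is the claim. ∎

**Proof of Theorem 1.** The initial gap is at most $1/2$, and $f(x)$ never increases. If every epoch ends with gap at most its $\Delta$, the final gap is at most $T^{-2}$. Otherwise, Lemma A.3 applies to the first epoch that fails, and the final gap is at most twice that epoch's $\Delta$.

Step 2 takes $\mathcal O(\log(2\Lambda))$ rounds, since $v_b\ge\theta$ and doubling requires $v_b<16\theta\Lambda$. All blocks of $x$ and $z$ have norm at most $1$, so $\varphi'$ is $4B\Lambda$-Lipschitz. Bisection therefore takes $\mathcal O(\log(B\Lambda/\theta))=\mathcal O(\mathcal L)$ rounds. There are $\mathcal O(T\log T)$ iterations in total. ∎

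## Appendix B: Proof of Theorem 2

Apart from the problem parameters, notation is local to this appendix. We build a chain of $ns$ steps that is revealed at one step per round. Its curvatures are $1$ and $s^2$, and the error stays of order $1/n^2$ until the chain is exhausted.

### B.1 The construction

Fix an integer $1\le s\le R$, and set
$$n=\lceil(R+2)/s\rceil,\qquad T=ns,\qquad Q=NKR+1,\qquad \beta=1/64,$$
$$\lambda=\sqrt{2\log(8QT)},\qquad k=\lceil(12\lambda s/\beta)^2\rceil,\qquad \omega=(n^3ks)^{-1/2}.$$
Note that $R+2\le T\le3R$.

There are $n$ *links*. Each is an array of blocks with $k$ rows and $2s$ entries per row, so $2kT$ blocks are used. All blocks have dimension $p$, chosen below.

Draw a uniform unit vector $u_b$ in each block and a uniform permutation of each row, all independently. If block $b$ lands in row $i$ and column $j$ of link $\tau$, write $\xi^\tau_{ij}(x)=\langle u_b,x_b\rangle$.

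Columns $1,\dots,s$ are *steep*, with $\ell_b=s^2$. The others are *flat*, with $\ell_b=1$. Let $x^\circ=\sum_{b\text{ flat}}u_b$, so that $\|x^\circ\|_D^2=nks$.

Define the seminorms
$$\rho_{\tau j}(x)^2=\frac1k\sum_i\xi^\tau_{ij}(x)^2,\qquad |x|_\tau^2=\frac1s\sum_{j=1}^{2s}\rho_{\tau j}(x)^2,$$
and the smooth functions
$$H_\tau=\sqrt{n^{-2}+|x|_\tau^2},\qquad P_{\tau j}=\sqrt{H_\tau^2+\rho_{\tau j}^2},\qquad h=\sqrt{n^{-2}+\omega^2\|x\|^2}.$$

Identify $t\in\{1,\dots,T\}$ with $(\tau,j)$ by $t=(\tau-1)s+j$, where $1\le j\le s$. Put $A_0=1$, and define the *contrasts* and *masks*
$$A_t=\frac1{ks}\sum_{i=1}^k\sum_{j'=j+1}^{2s}(\xi^\tau_{ij'}-\xi^\tau_{ij}),\qquad M_t=\beta\Big(2H_\tau-\frac1s\sum_{j'\le j}P_{\tau j'}+3(n-\tau)h\Big).$$
For $j\ge2$, direct subtraction gives
$$A_{t-1}-A_t=\frac{2s-j+1}{ks}\sum_i(\xi^\tau_{ij}-\xi^\tau_{i,j-1}),\qquad M_{t-1}-M_t=\frac\beta sP_{\tau j}. \tag{5}$$
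The first difference involves only steep blocks. This is why the chain is short in the metric $D$.

Set $q_{-1}=q_0=0$, and for $t\ge1$ set
$$q_t=\sum_{\substack{1\le r\le t\\ r\equiv t\ (\mathrm{mod}\ 2)}}(A_{r-1}-A_r)+M_t-\frac18,\qquad w_t=q_t-q_{t-2}.$$
Let $\sigma_t=1/(8n)$ if $j\le2$, and $\sigma_t=1/(8ns)$ otherwise. Then $\sum_t\sigma_t\le3/8$. For a parity $e\in\{0,1\}$, define
$$F_e(x)=\max_y\sum_{t\equiv e\ (\mathrm{mod}\ 2)}\Big(y_tw_t(x)-\frac{\sigma_t}2y_t^2\Big), \tag{6}$$
where $y$ ranges over non-increasing sequences in $[0,1]$ indexed by the $t$ of parity $e$. Up to a final rescaling, client $i$ holds $F_{i\bmod2}$.

### B.2 Convexity and smoothness

Let $E(\delta)=\frac n{ks}\|\delta\|_D^2$. The definitions give
$$n\sum_\tau\Big(|\delta|_\tau^2+s\sum_{j\le s}\rho_{\tau j}(\delta)^2\Big)\le2E(\delta). \tag{7}$$

**Lemma B.1.** *Each $M_t$ is nonnegative and convex. Moreover, $\nabla^2M_t(x)[\delta,\delta]\le E(\delta)$ and $M_t(x^\circ)\le1/8$.*

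*Proof.* Regard $H=H_\tau$ and $P_j=P_{\tau j}$ as inner-product norms of the extended vector $Z=(1/n,\xi^\tau)$. As norms, they satisfy
$$P_j\ge H,\qquad \frac1s\sum_{j\le s}P_j^2\le2H^2 .$$
Hence $\frac1s\sum_{j\le s}P_j\le\sqrt2H$, and $M_t\ge0$.

For a direction $Y$, let $Y_\perp$ be its $H$-orthogonal projection off $Z$. The Hessian of a norm at $Z$ annihilates $Z$. Therefore
$$\nabla^2P_j[Y,Y]\le\frac{P_j(Y_\perp)^2}{H(Z)},\qquad \nabla^2H[Y,Y]=\frac{H(Y_\perp)^2}{H(Z)} .$$
It follows that $0\preceq\frac1s\sum_{j'\le j}\nabla^2P_{j'}\preceq2\nabla^2H$, which proves convexity. Since $H,h\ge1/n$,
$$\nabla^2M_t[\delta,\delta]\le\beta\big(2n|\delta|_\tau^2+3n^2\omega^2\|\delta\|^2\big)\le E(\delta).$$
Finally, $H_\tau(x^\circ)\le\sqrt2$ and $h(x^\circ)=\sqrt2/n$. Thus $M_t(x^\circ)\le5\sqrt2\beta\le1/8$. ∎

**Lemma B.2.** *Each $F_e$ is convex and nonnegative, with $F_e(x^\circ)=0$. Its gradient is $\sum_ty_t^*\nabla w_t(x)$, where $y^*$ is the unique maximizer in (6). Moreover,*
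$$F_e(x+\delta)\le F_e(x)+\langle\nabla F_e(x),\delta\rangle+\tfrac12C_0E(\delta).$$

*Proof.* With $y_t=0$ for $t>T$, summation by parts gives
$$\sum_ty_tw_t=\sum_t(y_t-y_{t+2})q_t .$$
This is a nonnegative combination of convex functions, with total weight at most $1$. Hence $F_e$ is convex, and taking $y=0$ shows $F_e\ge0$. Since $A_t(x^\circ)=1$ for all $t$, we have $q_t(x^\circ)\le0$. Thus $F_e(x^\circ)=0$.

We next show that
$$\sum_t\langle\nabla w_t(x),\delta\rangle^2/\sigma_t\le CE(\delta). \tag{8}$$

For $j\ge3$, identity (5) gives
$$|\langle\nabla w_t,\delta\rangle|\le3\rho_{\tau,j-1}(\delta)+3\rho_{\tau j}(\delta)+|\delta|_\tau/s .$$
Square this, multiply by $8ns$ and sum. By (7), the total is $\mathcal O(E(\delta))$.

For $j\le2$, the function $w_t$ involves at most two contrasts and two masks. For an index $(\tau',j')$, their derivatives along $\delta$ are bounded in absolute value as follows:

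* The contrast contributes at most $2|\delta|_{\tau'}+2\rho_{\tau'j'}(\delta)$.
* The mask contributes at most $|\delta|_{\tau'}+n\omega\|\delta\|$.

There are at most $2n$ such $t$, each with $1/\sigma_t=8n$, and each link occurs in $\mathcal O(1)$ of them. By (7) and $n^4\omega^2\|\delta\|^2\le E(\delta)$, their total is also $\mathcal O(E(\delta))$. This proves (8).

By strong concavity, the objective in (6) at any feasible $y$ is at most $F_e(x)-\frac12\sum_t\sigma_t(y_t-y_t^*)^2$. By Lemma B.1,
$$\sum_ty_tw_t(x+\delta)\le\sum_ty_t\big(w_t(x)+\langle\nabla w_t(x),\delta\rangle\big)+\tfrac12E(\delta).$$
Combining these and completing the square gives
$$F_e(x+\delta)\le F_e(x)+\sum_ty_t^*\langle\nabla w_t,\delta\rangle+\sum_t\frac{\langle\nabla w_t,\delta\rangle^2}{2\sigma_t}+\tfrac12E(\delta).$$
Now apply (8). A convex function with such a quadratic upper bound is differentiable, with the stated gradient. ∎

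### B.3 One secret per round

Define *secret* $t=(\tau,j)$ to be the set of blocks in column $j$ of link $\tau$. When $j=1$, it also includes all vectors $u_b$ of that link. The functions $A_t$, $M_t$ and $w_t$ are determined by secrets $1,\dots,t$, because they are symmetric in the later columns.

For $t\ge1$, call a point $x$ *$t$-blind* if
$$|A_r(x)|\le M_{r-1}(x)-M_r(x)\qquad\text{for all }t<r\le T. \tag{9}$$
Put $\zeta=\beta\omega/4$ and take $p=\lceil2\zeta^{-2}\log(8ksQT)\rceil$.

**Lemma B.3.** *If $x$ is determined by secrets $1,\dots,t$ and independent randomness, then $x$ is $t$-blind with probability at least $1-1/(2Q)$.*

*Proof.* Fix $r=(\tau,j)>t$. Condition on the independent randomness and on the secrets before $r$, so that $x$ is fixed. We show that (9) fails at $r$ with probability at most $1/(2QT)$. A union bound over $r$ then finishes the proof.

*Case $j=1$.* The vectors of link $\tau$ are still uniform. The spherical cap bound gives
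$$\Pr\big(|\langle u_b,x_b\rangle|>\zeta\|x\|\big)\le2e^{-p\zeta^2/2}.$$
So, except with probability $1/(2QT)$, all $2ks$ inner products are at most $\zeta\|x\|$ in absolute value. In that event $H_\tau\le h$ and $|A_r|\le4\zeta\|x\|\le\beta h$. Also,
$$M_{r-1}-M_r\ge\beta(3h-2H_\tau)\ge\beta h .$$

*Case $j\ge2$.* Let $\bar\xi_i$ be the mean of the entries of row $i$ in columns $j,\dots,2s$. It is fixed by the conditioning. Then
$$A_r=\frac1k\sum_iX_i,\qquad X_i=\frac{2s-j+1}s(\bar\xi_i-\xi^\tau_{ij}).$$
The $X_i$ are independent and centered. More than $s$ entries remain in each row, so
$$V:=\sum_i\mathbb EX_i^2\le4k|x|_\tau^2,\qquad \|X\|\le2\sqrt k\,(|x|_\tau+\rho_{\tau j}).$$

Let $X'$ be an independent copy of $X$. The entries of $X-X'$ are independent and symmetric. Hoeffding's inequality, applied conditionally on their magnitudes, gives
$$\Pr\Big(\Big|\sum_i(X_i-X_i')\Big|>\lambda\|X-X'\|\Big)\le2e^{-\lambda^2/2}.$$
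By Chebyshev's and Markov's inequalities, both $|\sum_iX_i'|\le2\sqrt V$ and $\|X'\|\le2\sqrt V$ hold together with probability at least $1/2$. This event is independent of $X$. Hence, except with probability $4e^{-\lambda^2/2}=1/(2QT)$,
$$\Big|\sum_iX_i\Big|\le\lambda\big(\|X\|+2\sqrt V\big)+2\sqrt V\le12\lambda\sqrt k\,P_{\tau j}.$$
By the choice of $k$ and by (5), $|A_r|\le\beta P_{\tau j}/s=M_{r-1}-M_r$. ∎

**Lemma B.4.** *For every algorithm, $F_0(\hat x)+F_1(\hat x)\ge1/2$ with probability at least $1/2$.*

*Proof.* For $t\equiv e\pmod2$, let $F_e^{\le t}$ be (6) with all indices above $t$ deleted. It is determined by secrets $1,\dots,t$.

If $x$ is $t$-blind, then for every $r\ge t+2$,
$$w_r(x)=A_{r-1}-A_r+M_r-M_{r-2}\le0 .$$
Setting these $y_r$ to zero preserves feasibility and cannot decrease the objective. By uniqueness of the maximizer, $y_r^*=0$ for $r\ge t+2$. By Lemma B.2, $F_e$ and $F_e^{\le t}$ then have the same value and gradient at $x$.

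Consider an *ideal run*. In round $r$, a client of parity $e$ is answered from $F_e^{\le t}$, where $t$ is the element of $\{r,r+1\}$ with parity $e$. Answers from earlier rounds depend only on secrets $1,\dots,r$ and the algorithm's randomness. Thus every query of this client in round $r$, however adaptive, is determined by secrets $1,\dots,t$ and that randomness. Likewise, the output is determined by secrets $1,\dots,R+1$ and that randomness.

The queries and the output comprise at most $Q$ points. By Lemma B.3, with probability at least $1/2$ each is blind at its respective level. On this event, induction over the queries shows that the real run equals the ideal run.

Since $T\ge R+2$, inequality (9) holds at $\hat x$ for $r=T$. Taking $y\equiv1$ in (6) gives
$$F_0(\hat x)+F_1(\hat x)\ge q_T+q_{T-1}-\tfrac3{16}=1-A_T+M_{T-1}+M_T-\tfrac14-\tfrac3{16}\ge\tfrac12 .\qquad∎$$

### B.4 Rescaling and choice of $s$

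Set
$$f_i(x)=\frac{F_{i\bmod2}(\sqrt{nks}\,x)}{C_0n^2},\qquad x^*=\frac{x^\circ}{\sqrt{nks}} .$$
By Lemma B.2, every $f_i$ is convex, is smooth with curvatures in $\{1,s^2\}$, and attains its minimum $0$ at $x^*$. Also $\|x^*\|_D=1$.

Each parity accounts for at least a third of the clients. Lemma B.4 and $n\le3R/s$ give
$$\mathbb Ef(\hat x)-f^*\ge\frac1{12C_0n^2}\ge\frac{cs^2}{R^2}. \tag{10}$$
This expectation includes the random instance, so some fixed instance satisfies the same bound.

Let $L=\log(2NKR)$. The construction uses $2kT\le C_1Rs^2L$ blocks. Put
$$W=\min\{R^2,\ \Lambda,\ B/(C_1RL)\}.$$

* If $W\ge1$, take $s=\lfloor\sqrt W\rfloor$. Then $s^2\le\Lambda$, and at most $B$ blocks are used.
* If $W<1$, take $s=1$. All curvatures then equal $1$, so the whole construction can be placed inside one block of the given partition.

The functions ignore unused coordinates, and unused blocks have curvature $1$. In both cases, the required block dimension is polynomial in $R$ and $\log(NK)$, and $s^2\ge\max\{1,W\}/4$. Substituting into (10) proves Theorem 2. ∎
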